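# A Short Proof of Global Convergence for a Generalized SQP-Method without Merit Function

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note is concerned with the equality constrained problem

$$\min_{y\in Y,\,u\in U}\ J(y,u)\quad\text{subject to}\quad C(y,u)=0. \tag{1}$$

The state space $Y$, the control space $U$ and the image space $Z$ of $C$ are real Banach spaces. We write $x=(y,u)$, equip $X=Y\times U$ with the sum norm, and denote the Lagrangian by $L(x,\lambda)=J(x)+\langle\lambda,C(x)\rangle$, $\lambda\in Z^*$.

For problems in which $C$ represents a PDE, S. Ulbrich [7] introduced a trust-region SQP-method that works with inexact state and adjoint solvers, for instance parareal solvers. His main theorem [7, Thm. 8] states that every nonterminating run satisfies

$$\lim_{k\to\infty}\|C(x_k)\|_Z=0,\qquad \liminf_{k\to\infty}\|L_x(x_k,\lambda_k)\|_{X^*}=0. \tag{2}$$

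It assumes bounded Lipschitz derivatives, a well-posed state equation, bounded multipliers and Hessian approximations, and objective values that are bounded below. We give a shorter proof for the same algorithm under the same assumptions.

The proof in [7] passes through five auxiliary results. It first argues that infinitely many steps are successful (Lemma 4). Feasibility is obtained from a case distinction on the relaxation of the constraints and an induction (Lemmas 5 and 6, Theorem 7). Finally, the gradient is assumed to stay away from zero, which leads to a lower bound for the trust-region radius (Lemma 9) and then to a contradiction.

We work instead with the constraint violation $c_k$, the predicted reduction $p_k$ and the radius $\delta_k$, and prove two independent facts.

- Along rejected steps with $\delta_k\to0$ one has $c_k\to0$ and $p_k/\delta_k\to0$.
- If infinitely many steps are successful, then $c_k\to0$ and $\liminf p_k=0$.

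One application of the Cauchy decrease condition then gives (2). There is no need to show that any step is successful or to derive a lower bound for the radius, and a single recursion covers relaxed and unrelaxed steps. The proof also covers runs with only finitely many successful steps, which can occur when the adjoint is inexact (Example 1).

The acceptance mechanism of the method goes back to M. Ulbrich and S. Ulbrich [6], whose analysis was adapted to least-squares problems by Bergou, Diouane, Kungurtsev and Royer [1]. Other methods without penalty function or filter are due to Gould and Toint [3] and to Gratton and Toint [4]. A multilevel trust-region method with nonlinear PDE solvers is studied by Ulbrich and Ziems [8]. These papers treat different algorithms, and the only earlier proof of [7, Thm. 8] known to us is the original one. From that proof we keep the Taylor estimate, including the role of the exponent $\mu<1$, and the use of the lower bound on $J$. The alternative between $\inf\delta_k=0$ and $\inf\delta_k>0$ is classical for unconstrained trust-region methods, see Fletcher [2, Sect. 5.1].

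Section 2 describes the method and section 3 contains the complete convergence proof. Section 4, which that proof does not use, discusses the existence of steps and two details in the formulation of the method.

## 2 The generalized SQP-method

The assumptions and algorithms in this section are those of [7].

### 2.1 Basic assumptions

**Assumption 1.** *For an open convex set $X_0=Y_0\times U_0\subset X$ the following is true.*

*(a) $J$ and $C$ are continuously differentiable, with derivatives that are bounded and Lipschitz on $X_0$.*

*(b) For each $u\in U_0$ the equation $C(y,u)=0$ has exactly one solution $y(u)\in Y_0$.*

*(c) $C_y(x)$ is invertible for $x\in X_0$, and the inverses are uniformly bounded.*

### 2.2 Description of the algorithm

Fix positive constants $\kappa_\lambda,\kappa_q,\kappa_t,\kappa_n,\delta_c,\nu$, as well as $\kappa_c,\eta_1\in(0,1)$ and $\mu\in(2/3,1)$. Iteration $k$ starts from a point $x_k$, a radius $\delta_k>0$ and an approximation $\hat B_k\in\mathcal L(U,U^*)$ of the reduced Hessian. It produces a multiplier $\lambda_k$ and a step $s_k=(s_{k,y},s_{k,u})=s_k^t+s_k^n$. We abbreviate

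$$c_k=\|C(x_k)\|,\qquad g_k=\|L_u(x_k,\lambda_k)\|,$$

and omit the spaces from norms and dual pairings.

**Inexact adjoint state.** In the spirit of Heinkenschloss and Vicente [5], the multiplier only has to satisfy

$$\|L_y(x_k,\lambda_k)\|\le\kappa_\lambda\min\{g_k,\delta_k\}. \tag{3}$$

**Generalized tangential step.** The step $s_k^t=(s_{k,y}^t,s_{k,u})$ obeys

$$\|s_{k,u}\|\le\delta_k,\qquad \|s_{k,y}^t\|\le\kappa_t\|s_{k,u}\|. \tag{4}$$

Its predicted reduction, written $\Delta q_k(s_k^t)$ in [7], is

$$p_k=-\langle L_u(x_k,\lambda_k),s_{k,u}\rangle-\tfrac12\langle\hat B_ks_{k,u},s_{k,u}\rangle, \tag{5}$$

and must satisfy the Cauchy decrease condition

$$p_k\ge\kappa_q\,g_k\min\{g_k,\delta_k\}. \tag{6}$$

In particular, $p_k\ge0$.

**Generalized quasi-normal step.** The step $s_k^n=(s_{k,y}^n,0)$ obeys

$$\|C(x_k+s_k)\|^2\le\max\{R_k,c_k^2\}-\kappa_cc_k^2, \tag{7}$$

$$\|s_k^n\|\le\kappa_n(c_k+\delta_k)\quad\text{if }\ c_k+\delta_k\le\delta_c. \tag{8}$$

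The relaxation term $R_k$ is determined with the help of a counter $j_k$.

**Algorithm 2.1. Relaxation term**

The data are $\alpha,\beta\in(0,1/2)$ and a positive sequence $a_j\searrow0$ with $a_{j+1}/a_j\ge\alpha_0>0$.

1. If $c_k\ge\min\{\alpha a_{j_k},\beta g_k\}$, put $R_k=c_k^2$ and $j_{k+1}=j_k$.
2. Otherwise put $R_k=\min\{a_{j_k}^2,g_k^2\}$ and $j_{k+1}=j_k+1$.

**Evaluation of steps.** Let $\Delta L_k=L(x_k,\lambda_k)-L(x_k+s_k,\lambda_k)$. Iteration $k$ is *rejected* if

$$(\nu c_k^2)^\mu\le p_k\quad\text{and}\quad \Delta L_k<\eta_1p_k, \tag{9}$$

and *successful* otherwise.

**Algorithm 2.2. Generalized SQP-method** ([7, Alg. 4.2])

Take $0<\gamma_1<1<\gamma_2$, $\delta_0\ge\delta_{\min}>0$, $x_0\in X$, $\hat B_0\in\mathcal L(U,U^*)$ and $j_0=0$. For $k=0,1,\dots$:

1. Find $\lambda_k$ with (3). Stop if $c_k+\|L_x(x_k,\lambda_k)\|=0$.
2. Find $s_k^t$ with (4), (6), apply Algorithm 2.1, and find $s_k^n$ with (7), (8).
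3. If the iteration is rejected, put $x_{k+1}=x_k$, $\hat B_{k+1}=\hat B_k$, $\delta_{k+1}=\gamma_1\delta_k$, and reset $j_{k+1}=j_k$.
4. If it is successful, put $x_{k+1}=x_k+s_k$, and choose $\hat B_{k+1}$ and
$$\delta_{k+1}\in[\max\{\delta_{\min},\delta_k\},\ \max\{\delta_{\min},\gamma_2\delta_k\}].$$

## 3 Convergence result

Throughout this section we consider a nonterminating run of Algorithm 2.2 under the hypotheses of [7, Thm. 8].

**Assumption 2.**

- *Assumption 1 holds with a set $X_0$ that contains, for some $\varepsilon>0$, the open $\varepsilon$-balls around all points $x_k$, $x_k+s_k^t$ and $x_k+s_k$.*
- *The sequences $(\hat B_k)$ and $(\lambda_k)$ are bounded.*
- *The sequence $(J(x_k))$ is bounded below.*

### 3.1 Rejected steps

**Lemma 1.** *Let Assumption 2 hold, and let $\mathcal K$ be an infinite set of rejected iterations along which $\delta_k\to0$. Then $c_k\to0$ and $p_k/\delta_k\to0$ along $\mathcal K$.*

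*Proof.* All limits are taken along $\mathcal K$. Since $(\lambda_k)$ is bounded, $L_x(\cdot,\lambda_k)$ is bounded and Lipschitz on $X_0$, uniformly in $k$. Hence (4), (5) give $p_k=O(\delta_k)$. As $\mu<1$, the first inequality in (9) yields

$$c_k^2\le p_k^{1/\mu}/\nu=o(\delta_k).$$

In particular $c_k\to0$, so (8) applies for large $k$. Together with (4) it gives

$$\|s_k\|^2=O(c_k^2+\delta_k^2)=o(\delta_k).$$

By the second inequality in (9) and Taylor expansion of $L(\cdot,\lambda_k)$ in the convex set $X_0$,

$$0\le(1-\eta_1)p_k<p_k-\Delta L_k=\langle L_y(x_k,\lambda_k),s_{k,y}\rangle-\tfrac12\langle\hat B_ks_{k,u},s_{k,u}\rangle+O(\|s_k\|^2).$$

By (3), the right-hand side is $O(\delta_k\|s_k\|+\|s_k\|^2)=o(\delta_k)$. □

### 3.2 Successful steps

**Lemma 2.** *Let Assumption 2 hold, and let the set $\mathcal S$ of successful iterations be infinite. Then $\lim_{k\to\infty}c_k=0$ and $\liminf_{k\to\infty}p_k=0$.*

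*Proof.* Fix $\tau>0$. A successful iteration with $R_k\ne c_k^2$ has $R_k\le a_{j_k}^2$ and raises the counter, which never decreases. Since $a_j\to0$, we have $R_k\le\max\{c_k^2,\tau\}$ for all large $k\in\mathcal S$. For these $k$, (7) gives

$$c_{k+1}^2\le\max\{(1-\kappa_c)c_k^2,\ \tau\}.$$

Rejected iterations leave $c_k$ unchanged and $\mathcal S$ is infinite, so $c_k^2\le\tau$ for all large $k$. This proves $c_k\to0$.

For $k\in\mathcal S$ one of the inequalities in (9) fails, and therefore

$$0\le p_k\le\max\{(\nu c_k^2)^\mu,\ \Delta L_k/\eta_1\}. \tag{10}$$

Since $c_k\to0$ and $(\lambda_k)$ is bounded, $\Delta L_k=J(x_k)-J(x_{k+1})+o(1)$ along $\mathcal S$. The values $J(x_k)$ are bounded below and change only for $k\in\mathcal S$, so $\liminf_{k\in\mathcal S}\Delta L_k\le0$. Now (10) gives $\liminf p_k=0$. □

### 3.3 Global convergence result

**Theorem 3.** (S. Ulbrich [7, Thm. 8]) *Under Assumption 2, every nonterminating run of Algorithm 2.2 satisfies*

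$$\lim_{k\to\infty}\|C(x_k)\|_Z=0,\qquad \liminf_{k\to\infty}\|L_x(x_k,\lambda_k)\|_{X^*}=0.$$

*Proof.* If $\mathcal S$ is infinite, then $c_k\to0$ by Lemma 2. If $\mathcal S$ is finite, then all late iterations are rejected, so $\delta_k\to0$, and $c_k\to0$ by Lemma 1. Next we show that

$$\liminf_{k\to\infty}\frac{p_k}{\min\{1,\delta_k\}}=0. \tag{11}$$

If $\inf\delta_k>0$, then $\mathcal S$ is infinite and (11) follows from Lemma 2. If $\inf\delta_k=0$, then the set $\mathcal K$ of all $k$ with $\delta_{k+1}<\min\{\delta_0,\dots,\delta_k\}$ is infinite. These iterations are rejected, since they shrink the radius, and $\delta_k=\delta_{k+1}/\gamma_1\to0$ along $\mathcal K$. So (11) follows from Lemma 1.

Finally, $\min\{g_k,\delta_k\}\ge\min\{g_k,1\}\min\{1,\delta_k\}$, and thus (6) gives

$$\kappa_q\,g_k\min\{g_k,1\}\le\frac{p_k}{\min\{1,\delta_k\}}.$$

Hence $\liminf g_k=0$ by (11). This completes the proof, because $\|L_x(x_k,\lambda_k)\|\le(1+\kappa_\lambda)g_k$ by (3). □

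**Remark 1.** The proof uses neither parts (b), (c) of Assumption 1 nor the stopping test. Of the tolerances it needs only $a_j\to0$, and of the radius update after a successful step only $\delta_{k+1}\ge\delta_k$. As already noted in [7, Rem. 5], any $\mu\in(0,1)$ is admissible.

## 4 Well definedness

### 4.1 Existence of steps

For completeness we verify that the requirements on the steps can be met with suitable constants. The arguments are standard and correspond to [7, Rems. 2 and 3].

**Proposition 4.** *Let Assumption 1 hold, let $x_k\in X_0$ and $\varepsilon>0$. Let $M\ge1$ be a bound for $\|\hat B_k\|$ and, on $X_0$, for $\|C_x\|$, $\|C_y^{-1}\|$ and the Lipschitz constant of $C_x$. Suppose that*

$$\kappa_q\le\frac1{8M},\qquad \kappa_n\ge2M^2(1+\kappa_t),\qquad \delta_c\le\frac{\min\{\varepsilon,M^{-2}\}}{2\kappa_n}.$$

*Then some $\lambda_k$ satisfies (3), and for any such $\lambda_k$ some $s_k^t$ satisfies (4), (6). For any such $s_k^t$ for which $X_0$ contains the open $\varepsilon$-ball around $x_k+s_k^t$, some $s_k^n$ satisfies (7), (8).*

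*Proof.* The exact adjoint state $\lambda_k=-(C_y(x_k)^*)^{-1}J_y(x_k)$ satisfies (3).

If $g_k=0$, take $s_k^t=0$. Otherwise choose a unit vector $d\in U$ with $\langle L_u(x_k,\lambda_k),d\rangle\le-g_k/2$, and take $s_k^t=(0,td)$ with $t=\min\{g_k,\delta_k\}/(2M)$. Then (4) holds, and $p_k\ge tg_k/2-Mt^2/2\ge tg_k/4$ gives (6).

Write $(\bar y,\bar u)=x_k+s_k^t$ and take $s_{k,y}^n=y(\bar u)-\bar y$. Then $C(x_k+s_k)=0$, so (7) holds. Suppose that $c_k+\delta_k\le\delta_c$, and put

$$r=\kappa_n(c_k+\delta_k)<\varepsilon,\qquad F(z)=z-C_y(\bar y,\bar u)^{-1}C(\bar y+z,\bar u).$$

For $\|z\|\le r$ we have $\|F'(z)\|\le M^2r\le1/2$. Moreover,

$$\|F(0)\|\le M\bigl(c_k+M(1+\kappa_t)\delta_k\bigr)\le r/2.$$

Thus $F$ is a contraction of the closed ball of radius $r$ into itself. By Assumption 1(b) its fixed point is $s_{k,y}^n$, which proves (8). □

**Remark 2.** In [7], condition (8) belongs to the definition of the quasi-normal step (formula (23) there) and is used in the proof, although the listing of the algorithm does not repeat it. The theorem fails without it. Take $Y=U=Z=\mathbb R$, $J=y^2+u$, $C=y$, $X_0=(-2,2)^2$, $x_0=0$, $\hat B_0=0$, $a_0=\delta_0=1$ and $\kappa_q\le1$. The choices $\lambda_k=0$, $s_k^t=(0,-\delta_k)$, $s_k^n=(1,0)$ meet all other requirements, with $R_k=1$. Since $p_k=\delta_k$ and $\Delta L_k=\delta_k-1\le0$, every iteration is rejected, while $g_k=1$.

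### 4.2 Finitely many successful steps

According to [7, Lem. 4], a nonterminating run has infinitely many successful steps. If the stopping test is evaluated at the computed multiplier, this needs a qualification, because $\lambda_k$ is recomputed after each rejection.

**Example 1.** Take $Y=U=Z=\mathbb R$, $J=0$, $C=y-u$, $x_0=0$, $\hat B_0=0$, $\kappa_\lambda=1$ and $\kappa_q\le1\le\kappa_n$. The choices $\lambda_k=\delta_k$, $s_k^t=(0,\delta_k)$, $s_k^n=(\delta_k,0)$ satisfy (3)–(8), and Assumption 2 holds with $X_0=\mathbb R^2$. We have $c_k=0$, $p_k=\delta_k^2$ and $\Delta L_k=0$, so every iteration is rejected. The run never stops, since $g_k=\delta_k>0$.

Such behavior is possible only at a KKT-point.

**Corollary 5.** *Let Assumption 2 hold for a nonterminating run in which all iterations $k\ge K$ are rejected. Then $C(x_K)=0$ and $L_x(x_K,\bar\lambda)=0$ for some $\bar\lambda\in Z^*$.*

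*Proof.* We have $x_k=x_K$ for $k\ge K$. By Theorem 3, $C(x_K)=0$, and $L_x(x_K,\lambda_k)\to0$ along a subsequence. Along this subsequence

$$\lambda_k=(C_y(x_K)^*)^{-1}\bigl(L_y(x_K,\lambda_k)-J_y(x_K)\bigr)$$

converges, and its limit $\bar\lambda$ has the required property. □

If the stopping test is instead understood to detect every KKT-point, Theorem 3 is unaffected by Remark 1, and Corollary 5 gives the conclusion of [7, Lem. 4].

## 5 Conclusions

Under the assumptions of [7], global convergence of the generalized SQP-method follows from the two outcomes of the test (9). Rejections at vanishing radii force $p_k=o(\delta_k)$, and infinitely many acceptances force $\liminf p_k=0$. In either case the Cauchy decrease condition gives stationarity along a subsequence, and the same two lemmas give feasibility in the limit. The solvers enter only through (3), (7) and (8), so the proof applies in particular to parareal solvers that meet these conditions.
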